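# Global Minima of Softmax Self-Attention in Linear Regression: A Sharp Generalization Threshold at $2^{d/4}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether minimizing the training loss of a softmax self-attention layer produces a good predictor. We work in the model of Goel, Soltanolkotabi and Bartlett, in which the $n$ Gaussian covariates of a linear regression problem also serve as the keys and values. For well-conditioned problems of growing dimension $d$, with $n$ between a large polynomial and an exponential in $d$, we prove an all-or-nothing transition. If $n=o(2^{d/4})$ and the labels are noiseless, every minimizing sequence learns to send each training query to its own key, and on fresh queries it is asymptotically no better than predicting zero. If $n\ge d^6 2^{d/4}$, every near-minimizer with a polynomially bounded value matrix has exponentially small excess risk, with or without label noise.

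When $\log n=o(d)$, we show that constraining the norm of the key–query matrix restores generalization with polynomially many samples, and we find the largest admissible norm up to a constant factor. Weight decay has the opposite effect. In the same regime, with noiseless labels, plain gradient descent from a small initialization with positively correlated query and key matrices fits the data at a geometric rate, down to error $n^{-c}$, and never generalizes.

## 1. Introduction

Much of the optimization theory of self-attention (Vaswani et al., 2017) aims to show that a first-order method reaches a global minimum. Such guarantees are known for population losses in linear attention (Zhang et al., 2024) and in softmax attention (Chen et al., 2024). Goel et al. (2026) treat a finite sample. They train a softmax layer on linear regression, using a preconditioned algorithm which fixes the norm of the key–query matrix at a small value. They prove geometric convergence of the population loss, up to an error of order $1/n$ times logarithmic factors. Their analysis leaves two questions open. Is the global minimum of the finite-sample loss worth reaching? And is the norm constraint a device of the proof, or does learning require it?

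That analysis rests on the fact that softmax attention over infinitely many Gaussian keys is linear in the query (Castin et al., 2025). Boursier and Boyer (2026), Bohbot et al. (2026) and Yang (2026) quantify convergence to this limit in fixed dimension. There it matters little whether the query is one of the keys; Yang obtains the same error exponent in both cases. In high dimension it matters a great deal, because the score of a token against itself can be larger than its other scores by a factor of order $\sqrt d$. A training query has its own key available, and a fresh query does not.

The tendency of a point to select itself is familiar. It is the reason that kernel bandwidths are chosen by leave-one-out error (Härdle and Marron, 1985) and that Kitaev et al. (2020) mask the diagonal when queries and keys are shared. Chen et al. (2025) locate the temperature at which attention becomes the identity. The same effect underlies modern Hopfield networks (Ramsauer et al., 2021; see also Alemanno, 2026). The closest result is due to Lucibello and Mézard (2024). They derive $\frac14\log 2$, by a union bound, as a lower bound on the exponential rate at which a low-temperature Hopfield network retrieves all of its Gaussian patterns. Their calculation gives the existence half of our result below the threshold. These analyses fix the similarity function up to a temperature. We must control all key–query and value matrices at once, including those which depend on the data, and determine which of them training selects.

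### 1.1. Main Contributions

All of our results concern well-conditioned Gaussian problems with $n$ between a large polynomial and an exponential in $d$.

In Section 3 we identify the quantity which the training loss estimates. It is the risk of a different predictor, in which the query is added to the keys. The approximation is uniform over all key–query matrices, with no norm bound, and over polynomially bounded value matrices.

In Section 4 we present the main result, a threshold at $2^{d/4}$ samples which is sharp up to polynomial factors. Its location does not depend on the covariance or on the regression matrix. Below it, with noiseless labels, every algorithm which drives the training loss to its infimum fails to learn. Above it, every near-minimizer with a polynomially bounded value matrix succeeds. For comparison, least squares recovers the noiseless model from $d$ samples.

We then consider the range $\log n=o(d)$. A Frobenius norm constraint on the key–query matrix restores generalization at radii up to order $\log n/\sqrt d$, and fails to guarantee it at larger radii. Goel et al. use a radius of order $1/\sqrt d$, which is within a factor $\log n$ of this limit. Weight decay, in contrast, makes every global minimizer fail. Finally, we follow noiseless gradient descent for all time, from a small initialization with positively correlated query and key matrices, and show that it finds the memorizing solution.

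## 2. Model

We use the single-layer model of Goel et al. (2026). The covariates $x_1,\dots,x_n$ are independent $\mathcal N(0,\Sigma)$ vectors in $\mathbb R^d$. The responses are $y_i=Mx_i+z_i\in\mathbb R^p$, with independent noise $z_i\sim\mathcal N(0,\Omega)$. The parameters $\theta=(A,B)$ consist of a value matrix $A\in\mathbb R^{p\times d}$ and a key–query matrix $B\in\mathbb R^{d\times d}$. The prediction at a query $x$ is $A\mu_B(x)$, where

$$\mu_B(x)=\frac{\sum_{j=1}^n \exp(x^\top Bx_j)\,x_j}{\sum_{j=1}^n\exp(x^\top Bx_j)}.$$

We write $\mu_i=\mu_B(x_i)=\sum_j\pi_{ij}x_j$, where $\pi_{ij}$ are the softmax weights. The training loss, the excess risk on a fresh query, and the in-sample excess risk are

$$\hat L(\theta)=\frac1{2n}\sum_i\|A\mu_i-y_i\|^2,\quad R(\theta)=\frac12\mathbb E_x\|A\mu_B(x)-Mx\|^2,\quad \hat R(\theta)=\frac1{2n}\sum_i\|A\mu_i-Mx_i\|^2.$$

Thus $R$ measures the actual predictor with its $n$ keys. The zero predictor has excess risk $R_0=\frac12\|M\Sigma^{1/2}\|_F^2$.

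**Standing assumptions.** Fix $\kappa\ge1$ and $a\ge2$. We assume that $d\le p\le\kappa d$, that $\|\Omega\|_{\rm op}\le\kappa$, and that the $d$ singular values of both $\Sigma$ and $M\Sigma^{1/2}$ lie in $[1/\kappa,\kappa]$. In particular, $R_0$ is of order $d$. We let $d\to\infty$ with

$$d^{K_0}\le n\le e^{\kappa d},$$

where $K_0$ is a sufficiently large constant. An event holds *with high probability* if its probability tends to one.

Let $\Theta=\{(A,B):\|A\|_{\rm op}\le d^a\}$, so that $B$ is unrestricted. A *near-minimizer* over $\Theta'\subseteq\Theta$ is a point $\theta\in\Theta'$ with $\hat L(\theta)\le\inf_{\Theta'}\hat L+d^4/n$. We allow this tolerance because the infimum need not be attained.

## 3. Structure of the training loss

Let $\psi(t)=1/(1+e^{-t})$. If a fresh query $x$ were added to the keys, it would give itself the weight $\pi_B(x)=\psi(h_B(x))$, where

$$h_B(x)=x^\top Bx-\Lambda(B^\top x),\qquad \Lambda(u)=\log\sum_{j=1}^n e^{u^\top x_j}.$$

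The resulting attention output and excess risk are

$$F_B(x)=\pi_B(x)\,x+(1-\pi_B(x))\,\mu_B(x),\qquad R^{\rm self}(\theta)=\tfrac12\mathbb E_x\|AF_B(x)-Mx\|^2.$$

Theorem 4 in Appendix A shows that $\hat R$ is uniformly close to $R^{\rm self}$ on $\Theta$. It also shows that if the diagonal is masked during training, then the in-sample risk is uniformly close to $R$. The self-key is therefore the only obstruction to uniform convergence on $\Theta$.

There are two natural ways to make $R^{\rm self}$ small. One can take $B$ small and $A$ large, so that $\pi_B\approx0$ and $A\Sigma B^\top\approx M$. This solution generalizes. Alternatively, one can take $A=M$ and make $\pi_B\approx1$. This solution memorizes. The first incurs a sampling error of order $\mathrm{poly}(d)/n$, while the second is exact as long as every training query prefers its own key. Our threshold is the sample size at which the second solution loses this competition.

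## 4. Main Results

**Theorem 1 (Sharp threshold).** *Under the standing assumptions, the following statements hold with high probability.*

1. *Suppose that $n=o(2^{d/4})$. If $\Omega=0$, then $\inf_\Theta\hat L=0$, and every sequence of parameters $\theta_k$, in $\Theta$ or not, with $\hat L(\theta_k)\to0$ satisfies*
$$A_k\to M,\qquad \pi_{ii}\to1\ \text{ for every } i,\qquad \liminf_{k\to\infty}R(\theta_k)\ge(1-o(1))R_0.$$
*For general $\Omega$, some near-minimizer over $\Theta$ has $R(\theta)\ge(1-o(1))R_0$.*

2. *Suppose that $n\ge d^6\,2^{d/4}$. Then every near-minimizer over $\Theta$ has $R(\theta)\le e^{-cd}$, where $c>0$ is a constant.*

Our second result compares two standard ways of controlling the parameters. Let $\Theta_\gamma=\{\theta\in\Theta:\|\Sigma^{1/2}B\Sigma^{1/2}\|_F\le\gamma\}$.

**Theorem 2 (Normalization and weight decay).** *Suppose in addition that $\log n=o(d)$. The following statements hold with high probability.*

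1. *If $1/d\le\gamma\le\frac{\log n}{2\sqrt d}$, then every near-minimizer over $\Theta_\gamma$ has $R(\theta)=o(1)$.*
2. *If $\gamma\ge\frac{3\log n}{\sqrt d}$, then some near-minimizer over $\Theta_\gamma$ has $R(\theta)\ge(1-o(1))R_0$.*
3. *If $\lambda\ge\frac{d\log n}{n}$, then every minimizer over $\Theta$ of $\hat L(\theta)+\lambda(\|A\|_F^2+\|B\|_F^2)$ has $R(\theta)\ge(1-o(1))R_0$.*

We next consider plain gradient descent, $\theta_{t+1}=\theta_t-\eta\nabla\hat L(\theta_t)$. Let $W_V\in\mathbb R^{p\times d}$ and $W_Q,W_K\in\mathbb R^{d\times d}$ be independent of the data, with jointly Gaussian $\mathcal N(0,1/d)$ entries. The entries are independent, except that corresponding entries of $W_Q$ and $W_K$ have correlation $\tau\in(0,1]$. We initialize at

$$A_0=\beta W_V,\qquad B_0=\beta W_QW_K^\top,\qquad \beta=\frac{s\log n}{\tau\operatorname{Tr}\Sigma}.$$

Initializations for which $W_QW_K^\top$ has a positive identity component are used in practice (Trockman and Kolter, 2023). The initial self-weights are $n^{s-1+o(1)}$ for $s<1$, so this range of scales starts far from memorization.

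**Theorem 3 (Gradient descent memorizes).** *Suppose that $\Omega=0$ and $\log n=o(d)$. Fix $\tau\in(0,1]$, $\delta\in(0,1)$ and $0<\eta\le1/(2\kappa^2)$, and draw $s$ uniformly from $(0,1)$. There are constants $K_0,C,c>0$, depending on $\tau,\delta,\eta,\kappa$, such that for large $d$, with probability at least $1-\delta$,*

$$\hat L(\theta_t)\le Cd\,e^{-ct}+n^{-c}\quad\text{and}\quad R(\theta_t)\ge(1-o(1))R_0\qquad\text{for all }t\ge0.$$

*If instead $s\ge4$ is fixed, then the same bounds hold with constants which may also depend on $s$, and moreover $\hat L(\theta_t)\to0$ as $t\to\infty$.*

Theorem 3 does not cover independent query and key matrices. In that case Theorem 1 still shows that gradient descent cannot both approach the global infimum and generalize, but we do not determine its behavior. The proofs appear in the appendices.

## Appendix A. Global minima

### A.1. Conventions and good events

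We whiten the problem by replacing $x,A,M,B$ with $\Sigma^{-1/2}x$, $A\Sigma^{1/2}$, $M\Sigma^{1/2}$, $\Sigma^{1/2}B\Sigma^{1/2}$. This preserves every loss and changes norms by constant factors. From now on the covariates are $\mathcal N(0,I_d)$.

Constants $c,C>0$ may change from line to line. They do not depend on $K_0$, so each quantity of the form $d^Cn^{-c}$ tends to zero once $K_0$ is large. For a family of scalars or vectors we write $\|v\|_n^2=n^{-1}\sum_i\|v_i\|^2$.

Let $\nu_i$ and $h_i$ be the values of $\mu_B(x_i)$ and $h_B(x_i)$ computed with key $i$ removed. Then

$$\pi_{ii}=\psi(h_i),\qquad \mu_i=\pi_{ii}x_i+(1-\pi_{ii})\nu_i.$$

We also write $\Sigma_i=\sum_j\pi_{ij}(x_j-\mu_i)(x_j-\mu_i)^\top$.

Choose $\rho=C\sqrt d$ such that $\Pr(\|x\|>\rho)\le n^{-4}$, and set $\upsilon=C\sqrt{\log n/d}$. We work on the following events.

- **(E1)** $\max_i\|x_i\|\le\rho$, and $\hat\Sigma=n^{-1}\sum_i x_ix_i^\top$ satisfies $\|\hat\Sigma-I_d\|_{\rm op}\le C\sqrt{d/n}$.
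- **(E2)** For every $u$, at least $n/e$ covariates satisfy $u^\top x_j\ge0$. Consequently $\Lambda(u)\ge\log n-1$.
- **(E3)** For each of a bounded number of matrices $B$ which are independent of the data, including $I_d$, and for all $i,j$,
$$|x_i^\top Bx_j-\mathbf 1_{i=j}\operatorname{Tr}B|\le\upsilon d\,\|B\|_{\rm op}.$$
- **(E4)** $n^{-1}\sum_i(x_i^\top Dx_i-\operatorname{Tr}D)^2\le3\|D\|_F^2$ for every $D\in\mathbb R^{d\times d}$.

The first three hold with high probability by Gaussian concentration, the VC inequality for halfspaces, and the Hanson–Wright inequality (Vershynin, 2018). For (E4), the empirical second moment matrix of $\operatorname{vec}(xx^\top-I_d)$ has mean of operator norm $2$ and expected squared Frobenius error $O(d^4/n)$.

### A.2. Proof of Theorem 1

**Proof of part 1.** For independent covariates $x,x'$,

$$\Pr(x^\top x'\ge\|x\|^2)\le\mathbb E\,e^{-\|x\|^2/2}=2^{-d/2}.$$

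Since $n^2=o(2^{d/2})$, with high probability

$$x_i^\top x_j<\|x_i\|^2\qquad\text{for all } i\ne j.\tag{1}$$

Hence $\hat R(M,kI_d)\to0$ as $k\to\infty$. By Lemma 14, these points are near-minimizers for large $k$. Since $\hat L=\hat R$ when $\Omega=0$, it suffices to prove the three displayed conclusions for an arbitrary sequence with $\hat R(\theta_k)\to0$.

Let $M^+$ be the pseudoinverse of $M$. We have $M^+A_k\mu_{B_k}(x_i)\to x_i$ for every $i$. The vectors $x_1,\dots,x_d$ form a basis and the vectors $\mu_{B_k}(x_i)$ are bounded. Therefore $M^+A_k$ is eventually invertible, and its inverse $T_k$ is bounded. Along any subsequence with $T_k\to T$,

$$\mu_{B_k}(x_i)\to Tx_i\qquad\text{for every } i.$$

By part 1 of Lemma 6, $B_k$ has no finite limit point along this subsequence. We may thus assume that $\|B_k\|_F\to\infty$ and $B_k/\|B_k\|_F\to B_\infty\ne0$. The covariates are in general position, so $B_\infty^\top x_i\neq0$ for all but at most $d$ indices. For each such index, attention concentrates on the maximizers of a nonzero linear functional. These lie on a hyperplane, so there are at most $d$ of them. Part 2 of Lemma 6 now gives $T=I_d$.

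It follows that $\mu_{B_k}(x_i)\to x_i$ along the whole sequence, and hence that $A_k\to M$. In light of (1), the identity

$$x_i^\top(x_i-\mu_i)=\sum_{j\ne i}\pi_{ij}\,(\|x_i\|^2-x_i^\top x_j)$$

shows that $\pi_{ii}\to1$. This forces $\|B_k(x_i-x_j)\|\to\infty$ for all $i\ne j$.

For a fresh query $x$, every score difference is then a centered Gaussian variable whose variance tends to infinity. So the distance between $\mu_{B_k}(x)$ and the highest-scoring key tends to zero in $L^2$. Lemma 7 gives the lower bound on the risk. ∎

**Proof of part 2.** Let $\theta$ be a near-minimizer. Lemma 14 with $\beta=1/d$ and Theorem 4 give

$$\hat R(\theta)\le Cd^4/n,\qquad R^{\rm self}(\theta)\le n^{-1/4}\le2^{-d/16}.\tag{2}$$

Let $\varepsilon>0$ be a small absolute constant, and let $S=\{x:h_B(x)\ge-\varepsilon d\}$. We claim that $\Pr_x(S)\le e^{-\varepsilon d}$. This implies $\mathbb E_x\pi_B(x)\le2e^{-\varepsilon d}$, and the result then follows from (2) and inequality (3) of Theorem 4.

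Suppose that the claim fails, and set $s=1+70\varepsilon$. Since $\log n-1\ge d/6$ and $s^2<2$, Lemma 5 shows that $h_B\ge9\varepsilon d$ on the dilated set $sS$.

Let $\phi$ be the standard Gaussian density. We have $\Pr_x(sS)=\int_Ss^d\phi(sx)\,dx$, so the Cauchy–Schwarz inequality gives

$$\Pr\nolimits_x(S)^2\le\Pr\nolimits_x(sS)\int\frac{\phi(x)^2}{s^d\phi(sx)}\,dx=\Pr\nolimits_x(sS)\,\big(1-(s^2-1)^2\big)^{-d/2}.$$

The last factor is $e^{O(\varepsilon^2d)}$. Hence $\Pr_x(sS)\ge e^{-3\varepsilon d}$ when $\varepsilon$ is small.

By (2) and Markov's inequality, $\|AF_B(x)-Mx\|\le e^{-8\varepsilon d}$ and $\|x\|\le\rho$ outside a set of probability at most $e^{-4\varepsilon d}$. The rest of $sS$ has probability at least $e^{-4\varepsilon d}$, and on it

$$\|(A-M)x\|\le e^{-8\varepsilon d}+2\rho\|A\|_{\rm op}e^{-9\varepsilon d}\le2e^{-8\varepsilon d}.$$

For every $D\ne0$ we have $\Pr(\|Dx\|\le t)\le t/\|D\|_{\rm op}$. Therefore $\|A-M\|_{\rm op}\le2e^{-4\varepsilon d}$.

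Lemma 8 provides at least $d^5/2$ indices with $\|\mu_i-x_i\|\ge1$. Each of them has $\|A\mu_i-Mx_i\|\ge1/(2\kappa)$. Thus $\hat R(\theta)\ge cd^5/n$, which contradicts (2). ∎

### A.3. Proof of Theorem 2

**Proof.** For part 1, every point of $\Theta_\gamma$ has $\operatorname{Tr}B\le\gamma\sqrt d\le\frac12\log n$. The Hanson–Wright inequality gives $\Pr_x(x^\top Bx>\frac34\log n)\le2e^{-c\sqrt d}$. By (E2),

$$\mathbb E_x\pi_B(x)\le e\,n^{-1/4}+2e^{-c\sqrt d}.$$

Lemma 14 with $\beta=d^{-3/2}$ shows that near-minimizers have $\hat R\le Cd^5/n$. Theorem 4 then yields $R\le d^C(n^{-1/8}+e^{-c\sqrt d})=o(1)$.

For part 2, let $\theta^\circ=(M,\frac{3\log n}{d}I_d)\in\Theta_\gamma$. By (E3), $1-\pi_{ii}\le n^{1-3(1-2\upsilon)}\le1/n$, so $\hat R(\theta^\circ)\le1/n$. Lemma 14 shows that $\theta^\circ$ is a near-minimizer, and Lemma 9 bounds its risk from below.

For part 3, we compare a minimizer with $\theta^\circ$, whose penalty is at most $C\lambda d$. Lemma 14 gives

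$$\lambda\|A\|_F^2\le C\lambda d+Cd^2\log n/n\le C\lambda d.$$

Lemma 9 applies again. ∎

### A.4. Structure of the training loss

**Theorem 4.** *Let $\hat R^{\rm mask}$ be $\hat R$ with each $\mu_i$ replaced by $\nu_i$. With high probability, every $\theta\in\Theta$ satisfies*

$$|\hat R(\theta)-R^{\rm self}(\theta)|\le d^Cn^{-1/3},\qquad|\hat R^{\rm mask}(\theta)-R(\theta)|\le d^Cn^{-1/3},$$

$$\Big|\sqrt{R(\theta)}-\sqrt{R^{\rm self}(\theta)}\Big|\le d^C\big(\mathbb E_x\pi_B(x)\big)^{1/4}.\tag{3}$$

**Proof.** Apply Lemma 12 with $b=0$ and

$$\Psi_A(x,\nu,\pi)=\frac{\mathbf 1\{\|x\|\le\rho\}\,\|A(\pi x+(1-\pi)\nu)-Mx\|^2}{Cd^{2a+1}}.$$

Queries with $\|x\|>\rho$ contribute at most $d^C/n$ to the risk. This proves the first bound. For the second, replace $\pi$ by $0$ in the definition of $\Psi_A$.

For (3), note that $F_B-\mu_B=\pi_B\cdot(x-\mu_B)$. The Cauchy–Schwarz inequality gives $\mathbb E[\pi_B^2\|x-\mu_B\|^2]\le Cd\,(\mathbb E\pi_B)^{1/2}$, and the triangle inequality in $L^2$ completes the proof. ∎

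**Lemma 5 (Dilation).** *For all $B$, all $x$ and all $s\ge1$,*

$$h_B(sx)\ge s^2h_B(x)+(s-1)(\log n-1).$$

**Proof.** The $\ell_s$ norm is at most the $\ell_1$ norm, so $\Lambda(su)\le s\Lambda(u)$. Hence $h_B(sx)\ge s^2h_B(x)+s(s-1)\Lambda(B^\top x)$. Now apply (E2). ∎

### A.5. Lemmas used in the proofs of Theorems 1 and 2

The first lemma shows that on a generic sample, the only linear map which attention can reproduce exactly is the identity, and only in a limit.

**Lemma 6 (Rigidity).** *Let $d\ge4$ and $n\ge2d^3$. For almost every $X=(x_1,\dots,x_n)$:*

1. *There are no matrices $B,T$ with $\mu_B(x_i)=Tx_i$ for all $i$.*
2. *If $Tx_i$ is a convex combination of $d$ covariates for all but at most $d$ indices $i$, then $T=I_d$.*

**Proof.** We discard the null set of samples which are not in general position. A semianalytic set, and in particular a semialgebraic set, is a countable union of analytic submanifolds (Bierstone and Milman, 1988). We use the following consequence.

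> If $Z\subseteq\mathbb R^D\times\mathbb R^{nd}$ is semianalytic and its projection to $\mathbb R^{nd}$ is not null, then $Z$ contains a set $\{w\}\times\mathcal X$, where $\mathcal X$ is a nonempty submanifold of codimension at most $D$.

Indeed, one of the submanifolds of $Z$ must have dimension at least $nd$. On an open subset of it, the projection to $\mathbb R^D$ has constant rank, and we take a fiber.

*Part 1.* If $B=0$, then $Tx_i$ equals the sample mean for every $i$. This forces $T=0$, so the sample mean vanishes, which is a null event. It remains to consider the set $Z$ of triples $(B,T,X)$ with $B\ne0$ and

$$\Phi_i(X):=\sum_je^{x_i^\top Bx_j}(x_j-Tx_i)=0\qquad\text{for all }i.$$

Suppose that its projection is not null. Then there are fixed $B\ne0$ and $T$ such that $\Phi$ vanishes on a manifold $\mathcal X$ of codimension at most $2d^2$. At every point of $\mathcal X$, the Jacobian of $\Phi$ has rank at most $2d^2$.

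Locally, $\mathcal X$ is a graph over all but at most $2d^2$ of the coordinates. So at least $n-2d^2$ of the covariates vary freely over an open set. Among them, choose disjoint index sets $\mathcal I,\mathcal J$ of size $2d^2+1$. For $j\ne i$, the derivative of the first entry of $\Phi_i$ with respect to the first entry of $x_j$ is $k(x_i,x_j)$, where

$$k(x,y)=e^{x^\top By}\big(1+(y-Tx)_1(B^\top x)_1\big).$$

Hence $\det[k(x_i,x_j)]_{i\in\mathcal I,j\in\mathcal J}$ vanishes on an open set. By analyticity it vanishes identically.

On the other hand, choose the points $x_j$, $j\in\mathcal J$, so that the vectors $Bx_j$ are distinct. The functions $k(\cdot,x_j)$ are then distinct exponentials multiplied by nonzero polynomials. They are linearly independent, so the determinant is nonzero for some choice of the $x_i$. This is a contradiction.

*Part 2.* There are finitely many ways to choose the exceptional indices and, for each other index $i$, a set $\mathcal F_i$ of $d$ indices. Fix one such choice. Let $Z$ be the semialgebraic set of pairs $(T,X)$ for which $X$ is in general position, $T\ne I_d$, and $Tx_i\in\operatorname{conv}\{x_j:j\in\mathcal F_i\}$ for every nonexceptional $i$. If its projection is not null, we obtain a fixed $T\ne I_d$ and a manifold $\mathcal X$ of codimension at most $d^2$.

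Define $\xi_i=\xi_i(X)$ by the equations $\xi_i^\top x_j=1$ for $j\in\mathcal F_i$. The function $\xi_i^\top Tx_i$ equals $1$ on $\mathcal X$. Fix a point of $\mathcal X$ and write $Tx_i=\sum_jw_{ij}x_j$, with convex weights supported on $\mathcal F_i$. The differential of this function is

$$\xi_i^\top T\,dx_i-\sum_{j\in\mathcal F_i}w_{ij}\,\xi_i^\top dx_j.$$

These covectors annihilate the tangent space of $\mathcal X$, so at most $d^2$ of them span the rest. Each involves at most $d+1$ covariates. Altogether they therefore involve at most $d^2(d+1)$ covariates.

Let $i$ be a nonexceptional index which is not involved. The coefficient of $dx_i$ in its own covector vanishes, so $T^\top\xi_i=w_{ii}\xi_i$. Taking the inner product with $x_i$ gives $1=w_{ii}\,\xi_i^\top x_i$. Thus $w_{ii}\ne0$, so $i\in\mathcal F_i$ and $\xi_i^\top x_i=1$. It follows that $w_{ii}=1$ and $Tx_i=x_i$. There are at least $d$ such indices, so $T=I_d$, a contradiction. ∎

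**Lemma 7 (Hard attention does not generalize).** *With high probability, for every $B\ne0$ and every measurable choice $j(x)\in\arg\max_jx^\top Bx_j$,*

$$\mathbb E_x\|M(x_{j(x)}-x)\|^2\ge(1-o(1))\|M\|_F^2.$$

**Proof.** Fix $\varepsilon>0$, and call a pair $(x,x')$ *close* if $\|M(x'-x)\|^2\le(1-\varepsilon)\|M\|_F^2$. By the inequality of Anderson (1955), shifting a centered Gaussian vector does not increase the probability of a symmetric convex set. Together with the Hanson–Wright inequality, this gives two bounds with $c=c(\varepsilon)$:

- For fixed $x'$, the pair is close with probability at most $e^{-cd}$ over $x$.
- For fixed $x$ and a fixed unit vector $w$, the same bound holds over $x'$ conditionally on $w^\top x'$.

Let $t$ be the standard normal quantile with upper tail $d^3/n$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with high probability the sample meets every halfspace of measure at least $Cd\log n/n$. Hence $\max_jw^\top x_j\ge t$ for every unit vector $w$.

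For $\|B\|_F=1$, set $w_B(x)=B^\top x/\|B^\top x\|$ and

$$g_B(x')=\Pr\nolimits_x\big((x,x')\text{ is close and }w_B(x)^\top x'\ge t-1/n\big).$$

The variables $e^{cd}g_B(x_j)$ are independent and lie in $[0,1]$, and their sum has mean at most $2d^3$. By Chernoff's bound, the sum exceeds $d^4$ with probability at most $e^{-d^4}$. An $n^{-4}$-net of the unit Frobenius sphere has $e^{O(d^3)}$ points. So with high probability, $\sum_jg_{B'}(x_j)\le d^4e^{-cd}$ for every $B'$ in the net.

Given $B$ with $\|B\|_F=1$, let $B'$ be the nearest net point. Except with $x$-probability $O(\sqrt d/n)$, we have $\|x\|\le\rho$ and $\|B^\top x\|\ge1/n$. In that case $|(w_B(x)-w_{B'}(x))^\top x_j|\le1/n$ for all $j$. Therefore $(x,x_{j(x)})$ is close with probability at most $\sum_jg_{B'}(x_j)+o(1)=o(1)$. Finally, let $\varepsilon$ tend to zero slowly. ∎

The next lemma shows that beyond $2^{d/4}$ samples, no choice of $B$ lets every query retrieve itself. The reason is that the pairs which nearly violate (1) have an approximate reflection symmetry, so every $B$ ranks a constant fraction of them incorrectly.

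**Lemma 8 (Collisions).** *Suppose that $n\ge d^62^{d/4}$. With high probability, for every $B$ at least $d^5/2$ indices satisfy $\|\mu_i-x_i\|\ge1$.*

**Proof.** By passing to subsequences we may assume that $\log n/d\to\alpha\ge\frac14\log2$. From the sample, form $d^5$ disjoint blocks, each with $m$ queries and $m$ keys, where $m=\lfloor n/(2d^5)\rfloor$.

Let $J(q)=\frac12(q-1-\log q)$. We choose a constant $q$ such that

$$q>2\alpha,\qquad J(q)<\alpha,\qquad J(q+1)<\alpha,\qquad m^2d^{-3/2}e^{-d(J(q)+q/2)}\to\infty.\tag{4}$$

If $\alpha<1/4$, take $q=1/2$. Then $J(q)<0.1$, $J(q+1)<0.05$ and $J(q)+q/2=\frac12\log2$, while $m\ge d\,2^{d/4}/3$. If $\alpha\ge1/4$, take $q$ slightly larger than $2\alpha$. This works because $J(2\alpha)=\alpha-\frac12(1+\log2\alpha)<\alpha$ and $J(2\alpha+1)<\alpha$.

*Nearly tied pairs.* For a query $x$ and a key $x'$, write $v=x'-x$ and define

$$E=\big\{|\|x\|^2-qd|\le1,\ |x^\top v|\le1,\ |\|v\|^2-d|\le1\big\},\qquad E_B=E\cap\{x^\top Bv\ge0\}.$$

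By Stirling's formula, the first condition has probability of order $d^{-1/2}e^{-dJ(q)}$. Given $x$, the law of $v$ has density $e^{-\|x\|^2/2-x^\top v}$ relative to $\mathcal N(0,I_d)$. So for $x$ satisfying the first condition, the other two have conditional probability of order $d^{-1}e^{-qd/2}$. Hence

$$P_0:=\Pr(E)\asymp d^{-3/2}e^{-d(J(q)+q/2)},\qquad \sup_x\Pr(E\mid x)\le Cd^{1/2}P_0\,e^{dJ(q)}.$$

On $E$, the angle $\varphi$ between $x$ and $x'$ is acute, with $\sin^2\varphi=1/(q+1)+O(1/d)$. A spherical cap of angle $\varphi$ has measure at most $\sin^{d-1}\varphi$. The norm and direction of $x$ are independent, so

$$\sup_{x'}\Pr(E\mid x')\le Ce^{-dJ(q)}(q+1)^{-d/2}\le Cd^{3/2}P_0\,e^{dJ(q+1)}.$$

By (4), both conditional probabilities are $o(mP_0)$, and $m^2P_0\to\infty$.

*Reflection.* The map $v\mapsto-v$ sends $E\setminus E_B$ into $E_B$. On $E$ it changes the density by a factor of at most $e^2$. Therefore

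$$\Pr(E_B)\ge P_0/(1+e^2)\ge P_0/9\qquad\text{for every }B.$$

The number of query–key pairs of one block which lie in $E_B$ thus has mean at least $m^2P_0/9$. Its variance is at most $m^2P_0(1+o(m^2P_0))$. By Chebyshev's inequality, it is at least $m^2P_0/10$ with probability $1-o(1)$, uniformly in $B$.

These block events are determined by the signs of at most $n^2$ linear functions of $B$. The logarithm of their growth function is therefore $O(d^2\log n)=o(d^5)$. The blocks are independent and identically distributed. By the VC inequality, with high probability, for every $B$ at least three quarters of the blocks contain $m^2P_0/10$ or more pairs in $E_B$.

*Isolation.* Fix $q'$ with $\sqrt{2\alpha q}<q'<q$. Call a pair $(x_i,x_j)\in E$ *isolated* if $x_i^\top x_k\le q'd$ for every $k\notin\{i,j\}$ in the whole sample. Conditionally on the pair, isolation fails with probability at most

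$$n\exp\Big(-\frac{q'^2d^2}{2(qd+1)}\Big)=o(1).$$

Two applications of Markov's inequality show that, with high probability, at least three quarters of the blocks contain fewer than $m^2P_0/10$ non-isolated pairs in $E$. Thus for every $B$, at least half of the blocks contain an isolated pair in $E_B$.

Let $(x_i,x_j)$ be such a pair, so that $\pi_{ij}\ge\pi_{ii}$. With $w=1-\pi_{ii}-\pi_{ij}$, isolation gives

$$x_i^\top(\mu_i-x_i)\le1-w\big((q-q')d-1\big).$$

If $\|\mu_i-x_i\|<1$, this forces $w\le C/\sqrt d$. But then

$$\|\mu_i-x_i\|\ge\pi_{ij}\|x_j-x_i\|-2\rho w\ge\sqrt d/3-C>1,$$

which is a contradiction. ∎

**Lemma 9 (Small value matrices do not generalize).** *Suppose that $\log n=o(d)$, and fix $C_1$. Uniformly over all $B$ and all $A$ with $\|A\|_F\le C_1\sqrt d$, we have $R(\theta)\ge(1-o(1))R_0$.*

**Proof.** Let $G=\mathbb E_x[\mu_B(x)x^\top]$. Projecting onto linear functions of $x$ gives $2R(\theta)\ge\|AG-M\|_F^2$. For every $W$ with $\|W\|_{\rm op}\le1$,

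$$\langle W,G\rangle\le\mathbb E_x\max_jx_j^\top Wx\le\rho\sqrt{2\log n}.$$

Hence the nuclear norm satisfies $\|G\|_*=o(d)$. The singular values obey

$$\sigma_{2k}(AG)\le\sigma_k(A)\,\sigma_k(G)\le\|A\|_F\|G\|_*\,k^{-3/2},$$

which is $o(1)$ for a suitable $k=o(d)$. Mirsky's inequality now gives

$$\|AG-M\|_F^2\ge\sum_{l\ge2k}\big(\sigma_l(M)-\sigma_l(AG)\big)^2=(1-o(1))\|M\|_F^2.\qquad∎$$

## Appendix B. Optimization

In this appendix $\Omega=0$ and $\log n=o(d)$. We write

$$r_i=A\mu_i-Mx_i,\qquad e_i=\mu_i-x_i,\qquad \ell_i=1-\pi_{ii},\qquad \omega=\min\{1,\log n/\sqrt d\}.$$

Note that $\upsilon=o(\omega)$ and that

$$r_i=(A-M)\mu_i+Me_i,\qquad\|e_i\|\le2\rho\ell_i,\qquad\sum_j\pi_{ij}\|x_j-\mu_i\|^k\le2(2\rho)^k\ell_i\quad(k\ge1).\tag{5}$$

### B.1. Proof of Theorem 3

**Proof.** In whitened coordinates the updates are

$$A\leftarrow A-\eta\,\nabla_A\hat L\,\Sigma,\qquad B\leftarrow B-\eta\,\Sigma\,\nabla_B\hat L\,\Sigma,$$

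where

$$\nabla_A\hat L=\frac1n\sum_ir_i\mu_i^\top,\qquad\nabla_B\hat L=\frac1n\sum_ix_ir_i^\top A\Sigma_i.$$

We divide the trajectory into three phases.

*Phase 1: the trace of $B$ grows past $\log n$.* Let $\bar\theta_t$ follow the same updates from $\theta_0$, but for the loss $L=\frac12\|AB^\top-M\|_F^2$. These iterates are independent of the data.

With high probability the initial matrices have operator norm $O(\beta)$, and $\beta=O(\log n/d)=o(1)$. For any bounded number of steps, $\bar\theta_t$ therefore has operator norm $O(\beta)$. It lies within $O(\beta^3)$, in operator norm, of the solution of the linear recursion

$$A\leftarrow A+\eta MB\Sigma,\qquad B\leftarrow B+\eta\Sigma M^\top A\Sigma.$$

In this recursion, $\operatorname{Tr}B_t=\beta\operatorname{Tr}(H_1W_QW_K^\top)+\beta\operatorname{Tr}(H_2W_V)$ for deterministic matrices $H_1,H_2$ of bounded operator norm. Given $s$, its variance is $O(\beta^2)$. The mean of the initialization is $(0,\beta\tau\Sigma)$, and $\beta^3d=o(\log n)$. We conclude that with high probability

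$$\operatorname{Tr}\bar B_t=(s\,c_t+o(1))\log n,\qquad c_t=\frac1{\operatorname{Tr}\Sigma}\sum_{k\ge0}\binom t{2k}\eta^{2k}\operatorname{Tr}\big[(\Sigma M^\top M)^k\Sigma^{2k+1}\big].$$

Each trace is positive, because $(\Sigma M^\top M)^k\Sigma$ and $\Sigma^{2k}$ are positive definite. The first two terms give $c_t\ge1+\binom t2\eta^2\kappa^{-5}$.

Choose a constant $T$ for which this lower bound exceeds $4/\delta$, and set $\zeta=\delta/(24(T+1))$. With probability at least $1-\delta/2$ over $s$,

$$s\ge\delta/4\qquad\text{and}\qquad|sc_t-1|\ge3\zeta\quad\text{for all }t\le T.$$

Let $t_*\le T$ be the first time at which $sc_t>1$.

By (E3), the log-odds at $\bar\theta_t$ satisfy $h_i=(sc_t-1+o(1))\log n$ for every $i$. So for $t<t_*$ all self-weights are at most $n^{-2\zeta}$. Moreover, $\rho^2\|\bar B_t\|_{\rm op}^2=o(\log n)$. Lemma 13 and (E1) give

$$\|\nabla\hat L(\bar\theta_t)-\nabla L(\bar\theta_t)\|_F\le d^Cn^{-\zeta}\qquad(t<t_*).$$

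The first two derivatives of $\mu_i$ with respect to $B^\top x_i$ are central moments of the keys, which are bounded by (5). Hence $\nabla\hat L$ is $d^C$-Lipschitz on $\{\|A\|_{\rm op}\le1\}$. By induction over at most $T$ steps,

$$\|\theta_t-\bar\theta_t\|_F\le d^Cn^{-\zeta}\le d^{-2}\qquad(t\le t_*).$$

The scores at $\theta_t$ and $\bar\theta_t$ thus differ by $o(1)$. It follows that $\|A_t\|_{\rm op}\le1$ and $\hat L(\theta_t)\le Cd$ for $t\le t_*$, and that $\max_i\ell_i\le n^{-2\zeta}$ at time $t_*$.

When $s\ge4$ is fixed, these last conclusions hold with $t_*=0$ and $\zeta=1$.

*Phase 2: the value matrix fits the data.* As long as $\max_i\ell_i\le2n^{-2\zeta}$ and $\|A\|_F\le C\sqrt d$, the bounds (5) give

$$\|\nabla_A\hat L-(A-M)\hat\Sigma\|_F+\|\nabla_B\hat L\|_F\le d^Cn^{-2\zeta}.$$

Since $\|I_d-\eta\hat\Sigma\Sigma\|_{\rm op}\le1-\eta/(2\kappa)$, we obtain

$$\|A_t-M\|_F\le C\sqrt d\,e^{-ct}+d^Cn^{-2\zeta}.$$

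Over $C\log n$ steps the scores move by $o(1)$, so both conditions persist. The claimed bound on the loss therefore holds throughout these steps. At the end of them, $\hat L\le n^{-2\zeta}$ and the iterate lies in the set $\mathcal D$ of Lemma 10.

*Phase 3: the iterates are trapped.* Suppose that $\theta_t\in\mathcal D$ and $\hat L(\theta_t)\le n^{-2\zeta}$. By Lemma 10 and the gradient formulas, the quantities $\|\ell\|_n$, $\|A_t-M\|_F$ and $\|\nabla\hat L(\theta_t)\|_F$ are all at most $d^Cn^{-\zeta}$.

Along the next step, every score changes by $o(1)$, so every $\ell_i$ changes by a factor $1+o(1)$. The whole segment from $\theta_t$ to $\theta_{t+1}$ therefore stays in $\mathcal D$. The update multiplies the gradient by a positive definite operator with spectrum in $[\kappa^{-2},\kappa^2]$. The Hessian bound of Lemma 10 and the condition $\eta\le1/(2\kappa^2)$ then give

$$\hat L(\theta_{t+1})\le\hat L(\theta_t)-\frac{\eta}{2\kappa^2}\|\nabla\hat L(\theta_t)\|_F^2.\tag{6}$$

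By induction, all later iterates lie in $\mathcal D$ and have loss at most $n^{-2\zeta}$. In all three phases $\|A_t\|_F\le C\sqrt d$, so Lemma 9 gives the lower bound on $R(\theta_t)$.

*Convergence to zero when $s\ge4$.* Here $\hat L\le n^{-2}$ in Phase 3. Hence $\max_i\ell_i\le\sqrt n\|\ell\|_n\le\upsilon$ and $\|A-M\|_F\le\upsilon$.

We differentiate in the direction $(M-A,\,I_d/d)$, which has norm at most one. By (E3), $(x_j-\mu_i)^\top x_i=-d(1+O(\upsilon))$ for $j\ne i$. Thus

$$\dot\mu_i=\frac1d\sum_{j\ne i}\pi_{ij}(x_j-x_i)(x_j-\mu_i)^\top x_i=-e_i+O(\upsilon\sqrt d\,\ell_i).$$

By (5), $\dot r_i=-r_i+O(\upsilon\sqrt d\,\ell_i)$. Lemma 10 bounds the $\|\cdot\|_n$ norm of the error by $C(\upsilon/\omega)\|r\|_n=o(\|r\|_n)$. The directional derivative of $\hat L$ is therefore at most $-\hat L$, so $\|\nabla\hat L\|_F\ge\hat L$. Combined with (6), this shows that $\hat L(\theta_t)\to0$. ∎

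### B.2. Lemma used in the proof of Theorem 3

The iterates could conceivably leave the memorizing solution by lowering all self-weights together while enlarging $A$ to compensate. The following lemma rules this out. The self-weights depend on the norms of the queries, so they cannot all be equal.

**Lemma 10 (Barrier).** *Let $\mathcal D=\{\theta:\|A-M\|_F\le1,\ \|\ell\|_n\le d^{-4}\}$. With high probability, every $\theta\in\mathcal D$ satisfies*

$$\|A-M\|_F+\sqrt d\,\|\ell\|_n\le C\omega^{-1}\|r\|_n,\qquad\|\nabla^2\hat L(\theta)\|_{\rm op}\le2.$$

**Proof.** Let $w=c\,\omega$ for a small constant $c$, and let $b\ge2$. Suppose that $x$ and $sx$, with $s\ge1$, both satisfy $|h_B-b|\le2w$. Since $h_B(x)\ge0$, Lemma 5 gives $s-1\le4w/(\log n-1)$. The variable $\log\|x\|$ is independent of the direction of $x$ and has density at most $C\sqrt d$. Hence

$$\Pr\nolimits_x(|h_B(x)-b|\le2w)\le Cw\sqrt d/\log n\le1/4.$$

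Apply Lemma 12 to a $C/w$-Lipschitz function of $\pi$ which equals one on $[\psi(-w),\psi(w)]$ and vanishes outside $[\psi(-2w),\psi(2w)]$. We find that for all $B$ and all $b\ge2$, at most half of the indices satisfy $|h_i-b|\le w$.

Let $\bar\ell$ be the mean of the $\ell_i$. If $\|\ell-\bar\ell\|_n\le w\bar\ell/8$, then by Chebyshev's inequality three quarters of the indices satisfy $|\ell_i/\bar\ell-1|\le w/4$. These indices have $|h_i-b|\le w$ for $b=\log((1-\bar\ell)/\bar\ell)$, which is impossible. Since $\|\ell\|_n\le\bar\ell+\|\ell-\bar\ell\|_n$, we conclude that

$$\|\ell-\bar\ell\|_n\ge c\,\omega\|\ell\|_n.\tag{7}$$

Next, (5) and (E1) give

$$\|A-M\|_F\le2\|(A-M)\mu\|_n\le2\|r\|_n+C\sqrt d\,\|\ell\|_n.\tag{8}$$

Set $D=M^+(A-M)$, so that $M^+r_i=Dx_i+e_i+De_i$. By (E3), $x_i^\top e_i=-d\ell_i(1+O(\upsilon))$. Taking inner products with $x_i$, we see that

$$d\ell_i-\operatorname{Tr}D=(x_i^\top Dx_i-\operatorname{Tr}D)+x_i^\top De_i-x_i^\top M^+r_i+O(\upsilon d\ell_i).$$

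The first two terms on the right have $\|\cdot\|_n$ norm at most $C\|D\|_F$, by (E4) and the bound $\|\ell\|_n\le d^{-4}$. The mean is the best constant approximation, so (8) gives

$$d\,\|\ell-\bar\ell\|_n\le C\sqrt d\,\|r\|_n+C\upsilon d\,\|\ell\|_n.$$

Since $\upsilon=o(\omega)$, comparison with (7) yields $\sqrt d\,\|\ell\|_n\le C\omega^{-1}\|r\|_n$. Together with (8), this proves the first claim.

The second derivative of $\hat L$ in a unit direction $(U,V)$ is

$$\frac1n\sum_i\Big(\|U\mu_i+A\dot\mu_i\|^2+r_i^\top(2U\dot\mu_i+A\ddot\mu_i)\Big).$$

By (5), $\|\dot\mu_i\|\le Cd^{3/2}\ell_i$ and $\|\ddot\mu_i\|\le Cd^{5/2}\ell_i$, while $\|r_i\|\le C\sqrt d$. The displayed expression is therefore $\|U\hat\Sigma^{1/2}\|_F^2+O(d^3\|\ell\|_n)$, whose absolute value is at most $2$. ∎

## Appendix C. Concentration

Standard uniform convergence arguments face two difficulties here. The matrix $B$ is unbounded, and the training queries are also the keys. Lemma 11 handles the first and Lemma 12 the second.

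**Lemma 11.** *Consider at most $2n$ softmax vectors, each with at most $n+1$ scores which are linear in a parameter $w\in\mathbb R^D$. Then $\mathbb R^D$ can be partitioned into at most $n^{CD}$ cells, on each of which every softmax weight varies by at most $n^{-9}$.*

**Proof.** Each weight has the form $1/\sum_ke^{\Delta_k}$, where the $\Delta_k$ are score differences and one of them is zero. This function is $1$-Lipschitz in the maximum norm. Clipping the differences to $[-n,n]$ changes it by at most $(n+1)e^{-n}$.

Consider the hyperplanes on which a score difference equals a multiple of $n^{-10}$ in $[-n,n]$. There are at most $n^{15}$ of them, and they determine at most $n^{CD}$ sign patterns. On each sign pattern, every clipped difference varies by at most $n^{-10}$. ∎

**Lemma 12 (From training queries to fresh queries).** *Let $\Psi_A(x,\nu,\pi)\in[0,1]$ be indexed by a set of matrices with $\|A\|_{\rm op}\le n$. Suppose that for each $x$ it is $H$-Lipschitz in $(A,\nu,\pi)$ on $\{\|\nu\|\le\rho,\ 0\le\pi\le1\}$, where $1\le H\le n$. With high probability, for all such $A$, all $B$ and all $b\in\mathbb R$,*

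$$\Big|\frac1n\sum_i\Psi_A\big(x_i,\nu_i,\psi(h_i-b)\big)-\mathbb E_x\Psi_A\big(x,\mu_B(x),\psi(h_B(x)-b)\big)\Big|\le Hd^2n^{-1/3}.$$

**Proof.** Let $\mathcal I$ be a uniformly random set of $m=\lfloor n^{2/3}\rfloor$ indices, independent of the data. Let $f(x)$ be the integrand in the second term, computed using only the keys outside $\mathcal I$.

Condition on $\mathcal I$ and on those keys, which we may assume have norm at most $\rho$. The covariates in $\mathcal I$ are then an independent sample. Apply Lemma 11 with parameter $(B,b)$, and take a net for $A$. On this sample, the functions $f$ have a $1/n$-cover in the maximum norm of size $n^{Cd^2}$. Symmetrization and the finite class bound show that the expected uniform deviation is at most $C\sqrt{d^2\log n/m}\le Cd^{3/2}n^{-1/3}$. Thus, with high probability over the data and $\mathcal I$,

$$\sup_{A,B,b}\Big|\frac1m\sum_{i\in\mathcal I}f(x_i)-\mathbb E_xf(x)\Big|\le\tfrac12d^2n^{-1/3}.\tag{9}$$

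Now fix data satisfying (E1), fix $A,B,b$, and regard only $\mathcal I$ as random. Deleting keys of total softmax weight $w$ moves the softmax mean by at most $2\rho w$. It moves the log-odds by $-\log(1-w)$, and hence moves their image under $\psi(\cdot-b)$ by at most $2w$. So it changes $\Psi_A$ by at most $CH\rho w$.

The expected deleted weight is at most $m/n$. This holds for a fresh query, and also for the leave-one-out weights of a query $i$ conditionally on $i\in\mathcal I$. In addition, the average over $\mathcal I$ of $n$ fixed numbers in $[0,1]$ differs from their full average by at most $m^{-1/2}$ in expectation.

It follows that the difference in the lemma and the corresponding difference in (9) agree up to $CH\sqrt d\,n^{-1/3}$, with probability at least $1/2$ over $\mathcal I$. If the data violate the lemma for some $A,B,b$, then (9) fails with conditional probability at least $1/2$. Such data therefore have probability $o(1)$. ∎

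**Lemma 13 (Linear regime).** *Let $B$ be independent of the data, with $\|B\|_{\rm op}\le1$, and set*

$$\chi=n^{-1}e^{2\rho^2\|B\|_{\rm op}^2}+\max_i\pi_{ii}^2.$$

*With high probability,*

$$\frac1n\sum_i\|\mu_i-B^\top x_i\|^2\le d^2\chi,\qquad\frac1n\sum_i\|\Sigma_i-I_d\|_F^2\le d^4\chi.$$

**Proof.** Write $u=B^\top x_i$. We have

$$\mu_i-u=\pi_{ii}(x_i-u)+e^{-\Lambda(u)}\sum_{j\ne i}e^{u^\top x_j}(x_j-u),$$

and $e^{-\Lambda(u)}\le e/n$ by (E2). Given $x_i$ with $\|x_i\|\le\rho$, the summands are independent and centered. Their second moment is $e^{2\|u\|^2}(d+\|u\|^2)\le Cd\,e^{2\rho^2\|B\|_{\rm op}^2}$. Averaging over $i$ and applying Markov's inequality proves the first bound.

For the second, we use the identity

$$\Sigma_i-I_d=\sum_j\pi_{ij}\big((x_j-u)(x_j-u)^\top-I_d\big)-(\mu_i-u)(\mu_i-u)^\top.$$

The same argument applies to the sum. Its summands with $j\ne i$ are again centered, with second moment at most $Cd^2e^{2\|u\|^2}$. The last term has squared norm at most $Cd\,\|\mu_i-u\|^2$. ∎

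**Lemma 14 (Near-minimizers).** *Let $\hat L^\star=\frac1{2n}\sum_i\|z_i\|^2$, and fix $\beta\in[d^{-3/2},d^{-1}]$. With high probability, every $\theta\in\Theta$ satisfies*

$$\big|\hat L(\theta)-\hat L^\star-\hat R(\theta)\big|\le\tfrac12\hat R(\theta)+Cd^2\log n/n,$$

*and the following hold for every $\Theta'\subseteq\Theta$.*

1. *Every $\theta\in\Theta'$ with $\hat R(\theta)\le1/n$ is a near-minimizer over $\Theta'$.*
2. *If $(M/\beta,\beta I_d)\in\Theta'$, then every near-minimizer over $\Theta'$ has $\hat R(\theta)\le Cd^2/(\beta^2n)$.*

**Proof.** Condition on the covariates, and set $f=(A\mu_i-Mx_i)_{i\le n}\in\mathbb R^{np}$. By Lemma 11 and a net for $A$, these vectors have a Euclidean $1/n$-net of size $n^{Cd^2}$.

With high probability, $\|z\|\le n$ and $|\langle f',z\rangle|\le Cd\sqrt{\log n}\,\|f'\|$ for every net point $f'$. Hence

$$2|\langle f,z\rangle|\le\tfrac12\|f\|^2+Cd^2\log n\qquad\text{for all }\theta\in\Theta.$$

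The first inequality follows, because $2n(\hat L-\hat L^\star)=\|f\|^2-2\langle f,z\rangle$ and $\|f\|^2=2n\hat R$.

Since $d^2\log n=O(d^3)$, this inequality implies part 1. For $B=\beta I_d$, (E1) and (E2) give $\pi_{ii}\le C/n$. Lemma 13 then gives $\hat R(M/\beta,\beta I_d)\le Cd^2/(\beta^2n)$. Comparing a near-minimizer with this point proves part 2. ∎

## References

F. Alemanno. Attention over noisy examples: generalization and memorization in the exponential Hopfield network. arXiv:2610.22191, 2026.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6, 1955.

E. Bierstone and P. D. Milman. Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, 67, 1988.

L. Bohbot, C. Letrouit, G. Peyré, and F.-X. Vialard. Token sample complexity of attention. *ICML*, 2026. arXiv:2512.10656.

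E. Boursier and C. Boyer. Softmax as linear attention in the large-prompt regime: a measure-based perspective. *ICML*, 2026. arXiv:2512.11784.

V. Castin, P. Ablin, J. A. Carrillo, and G. Peyré. A unified perspective on the dynamics of deep transformers. arXiv preprint, 2025.

S. Chen, Z. Lin, Y. Polyanskiy, and P. Rigollet. Critical attention scaling in long-context transformers. arXiv:2510.05554, 2025.

S. Chen, H. Sheen, T. Wang, and Z. Yang. Training dynamics of multi-head softmax attention for in-context learning: emergence, convergence, and optimality. arXiv:2402.19442, 2024.

G. Goel, M. Soltanolkotabi, and P. Bartlett. Training dynamics of softmax self-attention: fast global convergence via preconditioning. arXiv:2603.01514, 2026. We refer to the single-layer version; a later version treats centered residual networks.

W. Härdle and J. S. Marron. Optimal bandwidth selection in nonparametric regression function estimation. *Annals of Statistics*, 13, 1985.

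D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

N. Kitaev, Ł. Kaiser, and A. Levskaya. Reformer: the efficient transformer. *ICLR*, 2020.

C. Lucibello and M. Mézard. The exponential capacity of dense associative memories. *Physical Review Letters*, 132, 2024. arXiv:2304.14964.

H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.

A. Trockman and J. Z. Kolter. Mimetic initialization of self-attention layers. *ICML*, 2023.

A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

N. Yang. Gaussian self-attention at long contexts: sharp rates, score rank, and causal masks. arXiv:2611.40895, 2026.

R. Zhang, S. Frei, and P. L. Bartlett. Trained transformers learn linear models in-context. *Journal of Machine Learning Research*, 25, 2024.
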